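# A Short Proof of Identification for Structural Nested Mean Models Under Parallel Trends

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof of the main theorem of Shahn et al. (2022). That theorem says that, under conditional parallel trends, the blip functions of a Structural Nested Mean Model (SNMM) are the unique solution of a family of estimating equations, and that these equations have a multiply robust form. We obtain existence, uniqueness, and robustness from one symmetry: draw the treatment a second time given the past, and swap the two draws. The proof uses no auxiliary lemmas and quotes no results about SNMMs. It covers dynamic regimes and discrete, continuous, or multidimensional treatments, and it needs only first moments.

## 1 Introduction

In this paper, we simplify the proof of a theorem that connects Difference in Differences with the SNMMs of Robins (1994, 2004). Theorem 1 of Shahn et al. (2022) makes three claims about a family of estimating equations under parallel trends. The true effects solve the equations. Nothing else solves them. And an augmented form of the equations stays unbiased if, for each pair of treatment and outcome times, one of two nuisance functions is correct.

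The original proof starts from an identity quoted from Robins and treats the three claims separately. Most of the work goes into uniqueness. One lemma converts the equations into conditional mean restrictions, and a second compares two solutions of those restrictions by induction.

We show that one calculation gives all three claims. Centering an index function $s$ amounts to subtracting its value $s'$ at a redrawn treatment. If the redraw comes from the true treatment distribution, the two draws are exchangeable, and swapping them cancels everything that depends only on the past. At the shortest lag where a proposed blip function has an error $d$, the mean of the estimating function becomes
$$
\tfrac12E[(s-s')(d-d')].
$$
This vanishes when there is no error, whatever outcome model is used. It is strictly positive when there is an error and we choose $s=\arctan d$.

Section 2 sets out the notation and assumptions, and Section 3 states the theorem. Sections 4 and 5 carry the argument over to multiplicative effects and to sensitivity analysis. Section 6 compares it with earlier proofs and credits the ideas it borrows, and Section 7 concludes. The whole proof of the theorem is in Appendix A.

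## 2 Notation, SNMMs, and Assumptions

### 2.1 Notation

At times $m=0,\dots,K$ we observe covariates, an outcome $Y_m$, and then a treatment $A_m$. The treatment may be a vector with discrete and continuous components. Overbars denote histories, and $\bar L_m$ is the history of covariate and outcome information chosen for adjustment. Write
$$
X_m=(\bar L_m,\bar A_{m-1}),
$$
and let $f_m(\cdot\mid x)$ be the distribution of $A_m$ given $X_m=x$. Histories are nested, so $X_{m+1}$ determines $(X_m,A_m)$. All functions are measurable.

Fix a regime $g$ that assigns treatment $g_m(X_m)$ at time $m$. For $m\le k$, let
$$
Y_k^m=Y_k(\bar A_{m-1},\underline g_m)
$$
be the counterfactual outcome at time $k$ when a unit receives its observed treatments before $m$ and follows $g$ from $m$ on. These variables are assumed integrable.

### 2.2 SNMMs

The *blip functions* are
$$
\gamma^*_{mk}(X_m,A_m)=E[Y_k^{m+1}-Y_k^m\mid X_m,A_m],\qquad 0\le m<k\le K. \tag{1}
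$$
We call $k-m$ the *lag* of $\gamma^*_{mk}$. The two regimes in (1) coincide when $A_m=g_m(X_m)$, so the blip is zero there.

A *candidate* is a family $\gamma=(\gamma_{mk})_{m<k}$ such that each $\gamma_{mk}(X_m,A_m)$ is integrable and $\gamma_{mk}(x,g_m(x))=0$. If $g_m(x)$ has probability zero under $f_m(\cdot\mid x)$, as happens for a continuous treatment, this value is understood as a limit. That is, candidates, $\gamma^*$ among them, are then continuous in $a$ at $g_m(x)$. No parametric form is imposed, and candidates that agree almost surely are regarded as equal.

### 2.3 Assumptions

We use the three assumptions of Shahn et al. (2022).

**Consistency.** For every $k$,
$$
Y_k^k=Y_k. \tag{2}
$$

**Positivity.** For every $m<K$ and almost every $x$,
$$
f_m(\cdot\mid x)\text{ gives positive probability to each neighborhood of }g_m(x). \tag{3}
$$

**Conditional parallel trends.** For every $m<k$ there is a function $\nu_{mk}$ with
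$$
E[Y_k^m-Y_{k-1}^m\mid X_m,A_m]=\nu_{mk}(X_m). \tag{4}
$$

Discrete components carry the discrete topology, so for a discrete treatment (3) says that $g_m(x)$ has positive mass. For a continuous treatment, (3) holds if the density is positive and continuous at $g_m(x)$. The original form of (4) equates the left side with its value at $A_m=g_m(X_m)$, which is a function of $X_m$.

Positivity will be used in only one way. If $d$ is the difference of the $(m,k)$ components of two candidates, then for almost every $x$,
$$
P\big(|d(x,A_m)|<\varepsilon\mid X_m=x\big)>0\quad\text{for all }\varepsilon>0. \tag{5}
$$
Indeed, the set $\{a:|d(x,a)|<\varepsilon\}$ contains $g_m(x)$, and it contains a neighborhood of that point whenever the point has no mass.

**Remark 1. Conventions.** We have made explicit three things that the original statement leaves implicit: candidates vanish at $g$, histories are nested, and values at treatments of probability zero are limits. The first is also assumed in the original uniqueness proof. Appendix B shows that the theorem is false if any of the three is simply dropped. The third plays no role when $g_m(x)$ has positive mass, and any other convention that yields (5) would serve equally well.

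## 3 Identification and Multiple Robustness Under Parallel Trends

For a candidate $\gamma$, define the blipped down outcomes and their increments by
$$
H_{mk}(\gamma)=Y_k-\sum_{j=m}^{k-1}\gamma_{jk}(X_j,A_j),\qquad
H^\dagger_{mk}(\gamma)=H_{mk}(\gamma)-H_{m,k-1}(\gamma),
$$
with $H_{mm}(\gamma)=Y_m$. Given index functions $s_{mk}(x,a)$, working treatment distributions $\tilde f_m(\cdot\mid x)$, and working regressions $\tilde\nu_{mk}(x)$, put
$$
U_{mk}(\gamma;s,\tilde f,\tilde\nu)=\Big\{s_{mk}(X_m,A_m)-\int s_{mk}(X_m,a)\,\tilde f_m(da\mid X_m)\Big\}\Big\{H^\dagger_{mk}(\gamma)-\tilde\nu_{mk}(X_m)\Big\}.
$$
Below, "all $s$" means all index functions for which these terms are defined and integrable.

**Theorem 1** (Shahn et al., 2022). *Suppose that (2), (3), and (4) hold.*

*(i) The true blip $\gamma^*$ is the unique candidate $\gamma$ satisfying*
$$
E\Big[\sum_{m=0}^{K-1}\sum_{k=m+1}^{K}U_{mk}(\gamma;s,f,0)\Big]=0\quad\text{for all }s. \tag{6}
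$$
*In particular, the distribution of $(\bar L_{K-1},\bar A_{K-1},\bar Y_K)$ determines $\gamma^*$.*

*(ii) Suppose that for each pair $m<k$ at least one of the following holds:*

*(a) $\tilde\nu_{mk}(X_m)=E[H^\dagger_{mk}(\gamma^*)\mid X_m]$;*

*(b) $\tilde f_m=f_m$.*

*Then*
$$
E\Big[\sum_{m=0}^{K-1}\sum_{k=m+1}^{K}U_{mk}(\gamma^*;s,\tilde f,\tilde\nu)\Big]=0\quad\text{for all }s. \tag{7}
$$

Appendix A contains the proof.

**Remark 2. An explicit index function.** The proof exhibits an equation that any given wrong candidate violates. Take a wrong component $\gamma_{mk}$ of least lag, set $s_{mk}=\arctan(\gamma^*_{mk}-\gamma_{mk})$, and set the other index functions to zero. Thus bounded index functions suffice for identification. The arctangent serves only to avoid second moments. If the error $d=\gamma^*_{mk}-\gamma_{mk}$ is square integrable, we can take $s_{mk}=d$, and the left side of (6) is then $E[\operatorname{Var}(d\mid X_m)]$.

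## 4 Multiplicative SNMMs

Shahn et al. (2022) also apply their argument to multiplicative effects, and ours transfers as well. Suppose that the $Y_k^m$ are nonnegative and that both conditional means are positive in
$$
\exp\{\gamma^*_{mk}(X_m,A_m)\}=\frac{E[Y_k^{m+1}\mid X_m,A_m]}{E[Y_k^m\mid X_m,A_m]}.
$$
Call the denominator $\mu_{mk}(X_m,A_m)$. Where $g_m(x)$ has no mass, assume that $\mu_{mk}(x,\cdot)$ is bounded near $g_m(x)$. Redefine
$$
H_{mk}(\gamma)=Y_k\exp\Big\{-\sum_{j=m}^{k-1}\gamma_{jk}(X_j,A_j)\Big\},
$$
and require of a candidate that these variables, rather than the $\gamma_{mk}$, be integrable.

Conditioning on $(X_j,A_j)$ for $j=k-1,\dots,m$ in turn gives $E[H_{mk}(\gamma^*)\mid X_m,A_m]=\mu_{mk}$. Hence equation (A.1) of Appendix A holds with $\mu_{mk}(e^d-1)$ in place of $d$. This function satisfies (5) and vanishes exactly where $d$ does. The rest of the proof applies unchanged, so Theorem 1 holds for multiplicative blips.

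## 5 Sensitivity Analysis

Suppose that (4) fails by a known integrable amount, so that its right side is $\nu_{mk}(X_m)+c_{mk}(X_m,A_m)$. Subtracting $c_{mk}$ from $H^\dagger_{mk}$ restores (A.1), which is the only place where (4) enters the proof. Theorem 1 therefore holds for the corrected increments. This recovers the result behind the sensitivity analysis of Shahn et al. (2022, Section 7).

## 6 Relation to Other Work

### 6.1 Earlier Proofs

The closest argument is Appendix A of Shahn et al. (2022). The table shows what becomes of each of its steps.

| Step in the original proof | In the present proof |
|---|---|
| Robins's identity for $H_{mk}(\gamma^*)$, quoted | Proved in one line |
| Calculation showing that $\gamma^*$ solves (6) | The case $d=0$ of (A.3) |
| Lemma turning (6) into conditional mean restrictions | Not needed |
| Lemma comparing two solutions of those restrictions, by induction | The case $s=\arctan d$ of (A.3), at the least wrong lag |
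| Second calculation, for robustness | The case $d=0$ of (A.2) and (A.3) |

The original lemmas also evaluate regressions of blipped down outcomes at $A_m=g_m(X_m)$, which is a null event for continuous treatments. Our proof needs only the behavior of the blips themselves at that point.

We know of no shorter proof in later work. Shahn, Zivich, and Renson (2024) appeal to the original theorem in settings with interference. Shahn (2025) treats modified treatment policies through iterated regressions. Dukes et al. (2026) identify marginal SNMMs, which allow effect modifiers coarser than the adjustment variables. For a binary treatment they use Robins's identity to derive explicit formulas at two time points, and they extend these by induction. Renson et al. (2023) use a closely related parallel trends assumption to identify the mean outcome under $g$, a different target.

### 6.2 Borrowed Ideas

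The identity for $H_{mk}(\gamma^*)$ and the telescoping behind it are due to Robins (1994, 2004). Ordering the blips by lag comes from the induction of Shahn et al. (2022), and our choice of a least wrong lag uses the same triangular structure. Under sequential exogeneity, Lewis and Syrgkanis (2020) identify linear effects one period at a time from a nonsingular conditional covariance matrix. The variance formula in Remark 2 is a nonparametric counterpart of their condition.

Redrawing a variable from its conditional distribution is the device behind the conditional randomization test of Candès et al. (2018), which Niu et al. (2024) relate to double robustness. Writing a covariance in terms of two independent copies is the classical proof of Chebyshev's association inequality. The use of continuity to make sense of continuous treatments follows Gill and Robins (2001). Our contribution is to apply the swap directly to the estimating function, so that one formula settles all of Theorem 1.

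## 7 Conclusion

We have derived identification and multiple robustness of SNMMs under parallel trends from a single exchange of two treatment draws. Parallel trends makes the mean of a correctly blipped down increment depend on the past alone. The exchange removes every such term and leaves only the error in the blip function, which positivity makes detectable.

## Appendix

## A Proof of Theorem 1

Fix $m<k$. Write $(X,A)=(X_m,A_m)$, and drop the subscripts on $s,\nu,\tilde\nu,f,\tilde f$. Let $\gamma$ be any candidate that equals $\gamma^*$ at all lags below $k-m$, and put $d=\gamma^*_{mk}-\gamma_{mk}$.

**The swap.** For $j\ge m$, the pair $(X_j,A_j)$ determines $(X,A)$. So (1) and (2) give, for $n\ge m$,
$$
E[H_{mn}(\gamma^*)\mid X,A]=E\Big[Y_n^n-\sum_{j=m}^{n-1}(Y_n^{j+1}-Y_n^j)\,\Big|\,X,A\Big]=E[Y_n^m\mid X,A].
$$
Every blip in $H^\dagger_{mk}$ other than $\gamma_{mk}$ has lag below $k-m$, so $H^\dagger_{mk}(\gamma)=H^\dagger_{mk}(\gamma^*)+d$. Taking $n=k$ and $n=k-1$ above and using (4), we get
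$$
E[H^\dagger_{mk}(\gamma)\mid X,A]=\nu(X)+d(X,A). \tag{A.1}
$$

Draw $A'$ from $\tilde f(\cdot\mid X)$, independently of $A$ given $X$. Let a prime denote evaluation at $(X,A')$ instead of $(X,A)$. The first factor of $U_{mk}$ is $E[s-s'\mid X,A]$, so by (A.1),
$$
E[U_{mk}]=E[(s-s')(\nu-\tilde\nu+d)]. \tag{A.2}
$$
If $\tilde f=f$, then $(X,A,A')$ and $(X,A',A)$ have the same distribution. Averaging (A.2) with its swapped version cancels $\nu-\tilde\nu$ and gives
$$
E[U_{mk}]=\tfrac12E[(s-s')(d-d')]. \tag{A.3}
$$

**Robustness and existence.** Take $\gamma=\gamma^*$. For every pair $m<k$ we have $d=0$, and (A.1) shows that condition (a) means $\tilde\nu=\nu$. Thus $E[U_{mk}]=0$, by (A.2) under (a) and by (A.3) under (b). Summing proves (7). The case $\tilde f=f$, $\tilde\nu=0$ says that $\gamma^*$ solves (6).

**Uniqueness.** Suppose that a candidate $\gamma\ne\gamma^*$ solves (6), and choose $(m,k)$ of least lag with $\gamma_{mk}\ne\gamma^*_{mk}$. Take $s_{mk}=\arctan d$ and all other index functions zero. By (A.3),
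$$
E[(\arctan d-\arctan d')(d-d')]=0.
$$
The integrand is positive unless $d=d'$, so $d=d'$ almost surely. But by (5), given $(X,A)$, the event $|d'|<\varepsilon$ has positive probability for every $\varepsilon>0$. Hence $d=0$ almost surely, a contradiction. Since (6) involves only the distribution of $(\bar L_{K-1},\bar A_{K-1},\bar Y_K)$, that distribution determines $\gamma^*$.

**Integrability.** In the uniqueness step, $s$ is bounded, $\tilde\nu=0$, and $\nu$ and $d$ are integrable. In the robustness step, $d=0$, and under (a) the integrand in (A.2) is zero. Under (b) it is $W-W'$, where $W=E[U_{mk}\mid X,A]$ is integrable and $W'$ has the same distribution as $W$. So all the expectations used above exist. $\blacksquare$

## B Why the Conventions of Remark 1 Are Needed

These examples are not part of the proof. In each, $g$ always assigns treatment $0$.

**Vanishing at $g$.** Let $K=1$. Adding a constant to $\gamma_{01}$ does not change the left side of (6), because the first factor of $U_{01}$ has mean zero. Without a normalization, uniqueness therefore fails.

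**Nested histories.** Let $K=2$. Take $Z,A_0,A_1$ independent, with $Z$ uniform on $\{-1,1\}$ and each treatment uniform on $\{0,1\}$. Let the outcomes at times $0$ and $1$ be zero under every treatment, and let $Y_2(a_0,a_1)=Za_0a_1$. Adjust for $X_0=Z$ at time $0$, but forget $Z$ at time $1$, so that $X_1=A_0$. Then (2)–(4) hold and every blip in (1) is zero. Yet $s_{02}=ZA_0$ gives
$$
E[U_{02}(\gamma^*;s,f,0)]=E\big[Z(A_0-\tfrac12)\,ZA_0A_1\big]=\tfrac18,
$$
so $\gamma^*$ does not solve (6).

**Values at treatments of probability zero.** Let $K=1$, with no covariates, $Y_0=0$, and $A_0$ uniform on $[-1,1]$. Compare the models $Y_1(a)=1$ and $Y_1(a)=\mathbf 1\{a\ne0\}$. Both satisfy (2)–(4), and both have $Y_1=1$ almost surely, so their observed distributions agree. Their blips are $0$ and $\mathbf 1\{a\ne0\}$. Both vanish at $a=0$, but they differ almost everywhere. Without a condition linking the value at $g$ to nearby values, the blip is not identified.
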